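# On the Accumulation of Relaxation Error in the P-formulation and the Split-Fraction Formulation of the Generalized Pooling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The known theoretical comparison of the P-formulation and the split-fraction (SF) formulation of the generalized pooling problem works one pool at a time. This paper asks how their relaxation errors add up across a network. Each quality variable, or each split fraction, is partitioned into $N$ pieces, and McCormick envelopes are used on the pieces. The error is the violation of product specifications, per unit of total flow, that is needed to attain the relaxed cost. We determine the worst-case error up to absolute constants, with all rates capped at 1.

In acyclic networks with $m$ pools, uniform quality partitions have error of order $m^{1/3}/N$, although adding the errors of the pools gives $m/N$. In acyclic networks with $n$ split fractions, uniform partitions have error of order $n/N$, and the cubic breakpoints $(i/N)^3$ reduce it to $n^{1/3}/N$. Neither cube-root rate can be improved by other breakpoints, even ones adapted to the instance. When arbitrarily large recycles are allowed, quality partitions have error of order $m/N$, whereas for every $N$ there is a two-pool network on which every split-fraction partition has error at least $1/8$.

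**Keywords:** Pooling problem, Piecewise McCormick relaxation, P formulation, Split fraction formulation, Error bounds

## Introduction

The generalized pooling problem (GPP) seeks a least-cost flow from sources, through interconnected pools, to products with quality specifications [1]. It is nonconvex because all streams leaving a pool must have the same composition. The P-formulation [2] imposes this condition with quality variables, and the SF-formulation [3] imposes it with split fractions.

Cheng and Li [4] introduced a strengthening of the P-formulation, called the P⁺-formulation. They proved that its McCormick relaxation [5] is at least as strong as that of the SF-formulation when the variable bounds are consistent. Their argument treats each pool separately, so the arcs between pools play no role in it. However, a relaxed pool acts as a weak separator, since its outlets may have slightly different compositions, and a cascade of weak separators can be a strong one. It is therefore natural to ask how much error a network can accumulate, and whether the answer depends on the formulation.

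Piecewise relaxations are the standard way to make the error at each pool small. Wicaksono and Karimi [6] and Gounaris et al. [7] developed and tested them, including versions with power-law breakpoints. Hasan and Karimi [8] gave a term-by-term argument for uniform breakpoints, and Beach et al. [9] analyzed the errors of discretized products. Castro [10] found split fractions computationally preferable for discretized multiperiod blending. For standard pooling problems, Dey and Gupte [11] bounded the ratio between relaxed and optimal profit by the number of products. To our knowledge, the dependence of the error on the number of interconnected pools has not been determined.

Table 1 gives this dependence. Here $m$ bounds the number of pools, $n$ bounds the number of arcs leaving pools, and $N$ is the number of pieces per partitioned variable. "Best" breakpoints may be chosen for each variable separately after the instance is known.

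**Table 1: Worst-case error up to absolute constants, capped at 1 ($m\ge 88$, $n\ge 8$, $N\ge1$)**

| Formulation | Breakpoints | Acyclic | Recycles allowed |
|---|---|---|---|
| P or P⁺ | uniform | $m^{1/3}/N$ | $m/N$ |
| P or P⁺ | best | $m^{1/3}/N$ | $m/N$ |
| SF | uniform | $n/N$ | $1$ |
| SF | $(i/N)^\gamma$, $1\le\gamma\le3$ | $n^{1/\gamma}/N$ | $1$ |
| SF | best | $n^{1/3}/N$ | $1$ |

The cube root has precedents outside optimization. Paterson and Zwick [12] built stacks of $m$ blocks with overhang of order $m^{1/3}$. Paterson et al. [13] proved this order optimal by comparing the second moment of a mass distribution with its mean pairwise distance. Our Lemma 1 adapts their pair of potentials. Braverman et al. [14] found the exponent $1/3$ for branching programs that distinguish biased coins, and such programs resemble networks of splitters. Our use of absorption probabilities is standard in the perturbation theory of Markov chains. The contributions here are the error bounds for pooling relaxations, the optimality of cubic breakpoints, and the networks that defeat every choice of breakpoints. All proofs are self-contained.

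The next section states the formulations and defines the error. The section after it proves the upper bounds. Two further sections prove the matching lower bounds, and the last section concludes.

## Formulations

We follow the notation of [4]. The sets $S$, $B$, $D$ and $C$ contain the sources, pools, products and components. Arc $(i,j)$ carries total flow $F_{ij}$ and component flows $f_{ij,c}$. The totals entering a pool or product $j$ are $F_j$ and $f_{j,c}$, and $T=\sum_dF_d$. Every pool has an outlet. Source qualities and specification limits lie in $[0,1]$.

All formulations minimize a linear function of the total flows, subject to

$$
\begin{aligned}
&\textstyle\sum_jF_{bj}=F_b,\qquad \sum_jf_{bj,c}=f_{b,c}, &&\text{(L-1)}\\
&f_{sj,c}=\theta^{in}_{s,c}F_{sj}, &&\text{(L-2)}\\
&\text{nonnegative lower and finite upper bounds on arc and node flows}, &&\text{(L-3)}\\
&\theta^{L}_{d,c}F_d\le f_{d,c}\le\theta^{U}_{d,c}F_d. &&\text{(L-4)}
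\end{aligned}
$$

They model blending as follows:

$$
\begin{aligned}
&\text{(P):}&& f_{bj,c}=F_{bj}\,p_{b,c},\qquad 0\le p_{b,c}\le1;\\
&\text{(P}^+\text{):}&&\text{the constraints of (P), and } f_{b,c}=F_b\,p_{b,c};\\
&\text{(SF):}&& F_{bj}=F_b\,x_{bj},\quad f_{bj,c}=f_{b,c}\,x_{bj},\quad \textstyle\sum_jx_{bj}=1,\quad x_{bj}\ge0,\quad 0\le f_{b,c}\le F_b^U.
\end{aligned}
$$

An *$N$-piece relaxation* divides the range $[0,1]$ of each $p_{b,c}$, or of each $x_{bj}$, into $N$ closed intervals. It selects one piece for each variable and replaces every bilinear equation by its McCormick envelopes on that piece. For a product $w=zt$ with $z\ge z^L\ge0$ and $t\in[l,u]$, two of the envelope inequalities give

$$
lz\le lz+z^L(t-l)\le w\le uz-z^L(u-t)\le uz. \tag{1}
$$

An *operating point* satisfies (L-1)–(L-3) and the exact constraints of (P), but possibly not (L-4). Its *violation* is

$$
\max_{c\in C}\ \frac1T\sum_{d\in D}\operatorname{dist}\!\big(f_{d,c},\,[\theta^L_{d,c}F_d,\ \theta^U_{d,c}F_d]\big),
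$$

taken to be 0 when $T=0$. The *error* of a relaxation is the infimum of all $\varepsilon\ge0$ such that, for every feasible point of the relaxation, some operating point costs no more and has violation at most $\varepsilon$.

Any balanced total flows satisfying (L-3) extend to an operating point. To see this, call a pool *active* if it is reachable from a source along arcs with positive flow. By conservation, the inactive pools exchange no flow with the other nodes, and every active pool can reach a product. Give the inactive pools quality 0. From an active pool, walk backwards, choosing inlets in proportion to their flows, and let $p_{b,c}$ be the expected quality of the source reached. These qualities satisfy all balances.

We call the result the *exact completion* of $F$. It has the same cost as any relaxed point with total flows $F$, so the error never exceeds 1. Below, we treat one component at a time and omit the index $c$.

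## Error of the Formulations

Let $G$ be any arc vector that is balanced at the pools, and let $h$ be any function on $B\cup D$. Summing $G_{ij}h_j$ over all arcs gives

$$
\sum_{b,j}G_{bj}(h_j-h_b)=\sum_dG_dh_d-\sum_{s,j}G_{sj}h_j. \tag{2}
$$

In our applications, $h_j$ is the fraction of the material at node $j$ that ends in a chosen set of products. An error at a pool matters only to the extent that its outlets have different values of $h$. The following lemma limits these differences.

**Lemma 1.** *Let $G\ge0$ be balanced at the pools and have total supply 1. Let $h:B\cup D\to[0,1]$ satisfy $\sum_jG_{bj}(h_j-h_b)=0$ at every pool. Put $\Delta_{bj}=|h_j-h_b|$ and $v_b=\sum_jG_{bj}\Delta_{bj}$. Then:*

1. *$v_b\le1/2$ for every $b$;*
2. *$\sum_{b,j}G_{bj}\Delta_{bj}^2\le1/4$;*
3. *if the network is acyclic, $\sum_bG_bv_b\le1/2$.*

*Proof.* Apply Eq. (2) to $\varphi(h)$, where $\varphi$ is convex. By Jensen's inequality, each pool contributes a nonnegative amount to the left side. The right side is at most $\max_{[0,1]}\varphi-\min_{[0,1]}\varphi$.

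For part 1, take $\varphi(u)=|u-h_b|-(1-2h_b)u$. Pool $b$ contributes $v_b$, and the range of $\varphi$ has length $2h_b(1-h_b)\le1/2$. For part 2, take $\varphi(u)=u^2-u$.

For part 3, order the pools topologically. For each $t$, consider the arcs leaving the set formed by the sources and the first $t$ pools. Placing mass $G_{ij}$ at $h_j$ for each such arc defines a probability measure $\mu_t$ on $[0,1]$. Its mean pairwise distance satisfies

$$
0\le\iint|u-u'|\,d\mu_t(u)\,d\mu_t(u')=2\int_0^1\mu_t([0,a])\,\mu_t((a,1])\,da\le\frac12 .
$$

Passing pool $b$ replaces mass $G_b$ at $h_b$ by masses $G_{bj}$ at the points $h_j$, with the same mean. By Jensen's inequality, the terms pairing this mass with the remaining mass do not decrease. The term pairing it with itself rises from 0 to

$$
\sum_{j,k}G_{bj}G_{bk}|h_j-h_k|\ \ge\ G_b\sum_jG_{bj}|h_j-h_b|=G_bv_b .
$$

Summing over the pools proves part 3. □

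**Proposition 1.** *Let $(F,\hat f)$ be feasible for the McCormick relaxation of (P) or (P⁺), with each $p_b$ restricted to an interval of length $\delta_b$. Let $(F,f)$ be the exact completion. Then*

$$
\sum_d|\hat f_d-f_d|\le\frac T2\sum_b\delta_b .
$$

*If the network is acyclic, then*

$$
\sum_d|\hat f_d-f_d|\le\frac T2\Big(\sum_b\delta_b^3\Big)^{1/3}.
$$

*Hence the uniform $N$-piece relaxation has error at most $m/(2N)$, and at most $m^{1/3}/(2N)$ on acyclic networks.*

*Proof.* The case $T=0$ is trivial, so scale the flows to make $T=1$. The difference $e=\hat f-f$ is balanced at the pools and vanishes on source arcs. Thus $\sum_de_d=0$, and $\sum_d|e_d|=2\sum_{d\in D'}e_d$ for $D'=\{d:e_d>0\}$.

Let $h_j$ be the probability that a forward walk from $j$, choosing outlets in proportion to $F$, ends in $D'$. Put $h=0$ at inactive pools. Lemma 1 applies with $G=F$. Let $\bar p_b$ be the midpoint of the interval at pool $b$. By Eq. (2),

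$$
\sum_{d\in D'}e_d=\sum_{b,j}(\hat f_{bj}-f_{bj})(h_j-h_b)=\sum_{b,j}(\hat f_{bj}-\bar p_bF_{bj})(h_j-h_b).
$$

The last equality holds because $f_{bj}$ is proportional to $F_{bj}$ at each pool, and $\sum_jF_{bj}(h_j-h_b)=0$. Eq. (1) gives $|\hat f_{bj}-\bar p_bF_{bj}|\le\delta_bF_{bj}/2$. Therefore

$$
\sum_d|e_d|\le\sum_b\delta_bv_b, \tag{3}
$$

and part 1 of Lemma 1 proves the first bound.

Now suppose the network is acyclic, and put $w_b=\sum_jF_{bj}\Delta_{bj}^2$. The Cauchy–Schwarz inequality gives $v_b^2\le F_bw_b$. Applying it once more, with parts 2 and 3 of Lemma 1,

$$
\sum_bv_b^{3/2}\le\sum_b(F_bv_b)^{1/2}w_b^{1/2}\le8^{-1/2}.
$$

Thus $\|v\|_{3/2}\le1/2$, and Hölder's inequality in Eq. (3) completes the proof. □

Proposition 1 holds at any branch-and-bound node. Its bounds do not depend on degrees, capacities or recycle rates.

For the SF-formulation, the position of the breakpoints affects the exponent.

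**Proposition 2.** *Let $1\le\gamma\le3$. On an acyclic network, the $N$-piece relaxation of (SF) with breakpoints $(i/N)^\gamma$, $i=0,\dots,N$, has error at most $2\gamma^2n^{1/\gamma}/N$.*

*Proof.* Let $(F,\hat f,x)$ be a relaxed point and $(F,f)$ the exact completion. Put $x^0_{bj}=F_{bj}/F_b$ and $x^1_{bj}=\hat f_{bj}/\hat f_b$, using $x_{bj}$ when a denominator vanishes. By Eq. (1), both values lie in the piece selected for $x_{bj}$.

Route the component from the source arcs using the fractions $x^t=(1-t)x^0+tx^1$, and call the resulting flow $f^t$. Induction in topological order gives $f^0=f$ and $f^1=\hat f$. The total component supply is at most $T$. If it is zero there is nothing to prove, and otherwise we scale it to 1.

Let $D'=\{d:\hat f_d>f_d\}$ and $\Phi(t)=\sum_{d\in D'}f^t_d$. It suffices to prove $\Phi(1)-\Phi(0)\le\gamma^2n^{1/\gamma}/N$. Let $h^t_j$ be the fraction of the material at $j$ that $x^t$ routes to $D'$. Applying Eq. (2) to $f^{t'}$ and $h^t$ gives

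$$
\Phi(t')-\Phi(t)=(t'-t)\sum_{b,j}f^{t'}_b(x^1_{bj}-x^0_{bj})(h^t_j-h^t_b).
$$

Consequently,

$$
|\Phi'(t)|\le\sum_{b,j}|x^1_{bj}-x^0_{bj}|\,\omega_{bj},\qquad \omega_{bj}=f^t_b\,|h^t_j-h^t_b|\le1 .
$$

Put $\sigma=1-1/\gamma$. The $\gamma$-th roots of $x^0_{bj}$ and $x^1_{bj}$ differ by at most $1/N$. For $0<t<1$, the mean value theorem therefore gives

$$
|x^1_{bj}-x^0_{bj}|\le\frac\gamma N\max\{x^0_{bj},x^1_{bj}\}^\sigma\le\frac\gamma N\left(\frac{x^t_{bj}}{\min\{t,1-t\}}\right)^{\sigma}.
$$

Lemma 1 applies to $f^t$ and $h^t$. Together with the Cauchy–Schwarz inequality, it yields

$$
\sum_{b,j}x^t_{bj}\,\omega_{bj}^{3/2}=\sum_{b,j}\big(f^t_{bj}\Delta_{bj}^2\big)^{1/2}\big(f^t_bf^t_{bj}\Delta_{bj}\big)^{1/2}\le8^{-1/2}.
$$

If $1<\gamma\le3$, then $1/\sigma\ge3/2$, and Hölder's inequality gives

$$
\sum_{b,j}(x^t_{bj})^\sigma\omega_{bj}\le n^{1/\gamma}\Big(\sum_{b,j}x^t_{bj}\,\omega_{bj}^{1/\sigma}\Big)^\sigma\le8^{-\sigma/2}n^{1/\gamma}.
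$$

For $\gamma=1$, the corresponding bound is simply $\sum\omega_{bj}\le n$. Finally, $\int_0^1\min\{t,1-t\}^{-\sigma}dt=2^\sigma\gamma$ and $2^\sigma8^{-\sigma/2}\le1$. Integrating the bound on $|\Phi'|$ proves the proposition. □

## Sharpness for the SF-formulation

Each lower-bound instance in this paper has one component. Its relaxation is feasible, while every operating point, whatever its flows, violates a specification. If violation is instead allowed at a unit penalty and other costs are zero, the same examples give a gap in objective value.

**Proposition 3.** *There is an absolute constant $\kappa>0$ such that the following hold for all $n\ge8$ and $N\ge1$.*

*(a) For each $1\le\gamma\le3$, there is an acyclic instance with at most $n$ split fractions on which the breakpoints $(i/N)^\gamma$ give error at least $\kappa\min\{1,n^{1/\gamma}/N\}$.*

*(b) There is an acyclic instance with at most $n$ split fractions on which every $N$-piece relaxation of (SF) has error at least $\kappa\min\{1,n^{1/3}/N\}$.*

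*(c) There is an instance with two pools and a recycle on which every $N$-piece relaxation of (SF) has error at least $1/8$.*

*Proof.* In all three instances, sources of qualities 0 and 1 each send exactly $1/2$ to one entry pool. There are two products, $d_0$ and $d_1$, and every operating point satisfies $f_d=F_d/2$. All capacities equal $R$, where $R=1$ in (a) and (b). Only $d_1$ has further requirements. Every pool has two outlets. For a designated outlet, call $\xi\in(0,1)$ a *cut* if $\xi$ is a breakpoint of that outlet or $1-\xi$ is a breakpoint of the other.

Suppose two split vectors $x^+$ and $x^-$ lie in the same pieces. Let $G^\pm$ be the flows by which they route one unit from the entry pool, and suppose these flows respect the capacities. The triples $(F,f,x)=(G^+,G^+,x^+)$ and $(G^-,0,x^-)$ satisfy the bilinear equations, so their midpoint satisfies the envelopes. The midpoint also has the prescribed feed. Writing $\pi^\pm=G^\pm_{d_1}$, it delivers

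$$
F_{d_1}=\frac{\pi^++\pi^-}2,\qquad \hat f_{d_1}=\frac{\pi^+}2. \tag{4}
$$

*(a)* Place $\ell=\lfloor n/2\rfloor$ pools in series. Each has an outlet to $d_1$, and the last sends its remainder to $d_0$. For the outlets to $d_1$, the number of cuts in $(0,1/\ell)$ is at most $N\ell^{-1/\gamma}+N/\ell\le2N\ell^{-1/\gamma}$. Hence some interval $[\xi^-,\xi^+]\subseteq[0,1/\ell]$ has no cut in its interior and has length at least $1/(\ell(1+2N\ell^{-1/\gamma}))$.

Let every pool send the fraction $\xi^\pm$ to $d_1$. Since $(1-1/\ell)^{\ell-1}\ge e^{-1}$,

$$
\pi^+-\pi^-=(1-\xi^-)^\ell-(1-\xi^+)^\ell\ge\frac{\ell(\xi^+-\xi^-)}e\ge\frac1{3e}\min\Big\{1,\frac{\ell^{1/\gamma}}N\Big\}.
$$

Require $d_1$ to have the flow and quality given by Eq. (4). Every operating point then has violation $(\pi^+-\pi^-)/4$.

*(b)* Let $W=\lfloor(n/8)^{1/3}\rfloor$ and $\eta=1/(48\max\{N,W\})$. The network has states $(t,i)$ for integers $0\le t\le W^2$ and $|i|<W$, with entry at $(0,0)$. Interpret $(t,W)$ as $d_1$ and $(t,-W)$ as $d_0$.

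A state with $t<W^2$ consists of two pools. The first receives the inflow and sends flow to $(t+1,i+1)$ and to the second. The second sends flow to $(t+1,i-1)$ and $(t+1,i)$. A state with $t=W^2$ is one pool connected to both products. There are at most $4W^3$ pools, and hence at most $n$ split fractions. Require $d_1$ to have flow at least $1/4$ and quality at least $1/2+\eta W/4$. Every operating point has violation at least

$$
\eta W/16=\min\{1,W/N\}/768 .
$$

Now fix any breakpoints. The outlet of a first pool toward $(t+1,i+1)$ has at most $2(N-1)$ cuts. Thus each state with $t<W^2$ has a value $r\in[1/4,1/3]$ for which $(r-\eta,r+\eta)$ contains no cut. Define $x^\pm$ as follows:

- The first pool sends the fraction $r\pm\eta$ to $(t+1,i+1)$.
- The second pool sends the fraction $r/(1-r)$ to $(t+1,i-1)$.
- A final state $(W^2,i)$ sends the fraction $(W+i)/(2W)$ to $d_1$.

The second coordinate of a routed particle is a random walk $X_t$. Its conditional drift is $\pm\eta/(1-r)$, of magnitude between $\eta$ and $3\eta/2$. The expected increase of $X_t^2$ in a step is at most $2/3+\eta+3W\eta\le1$.

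Let $\tau$ be the first time that $|X_t|=W$ or $t=W^2$. Then $\mathbb EX_\tau^2\le\mathbb E\tau$, while $X_\tau^2+\tau\ge W^2$ always. Hence $\mathbb E\tau\ge W^2/2$ under either routing. Since $\pi^\pm=1/2+\mathbb EX_\tau/(2W)$,

$$
\pi^+\ge\frac12+\frac{\eta W}4,\qquad \pi^-\le\frac12-\frac{\eta W}4 .
$$

By Eq. (4), the relaxed point meets both requirements at $d_1$.

*(c)* The entry pool sends flow to $d_1$ and to a second pool. The second pool sends flow to $d_0$ and back to the entry pool. Put $R=81^N$, and require $d_1$ to have flow at least $1/2$ and quality at least $3/4$. Every operating point has violation at least $1/8$.

The two product outlets have at most $4(N-1)$ cuts in total. Thus some interval $(\xi,3\xi)$, with $\xi\in\{3^{-1},\dots,3^{-4N}\}$, contains none of them. Let the fractions sent to $d_1$ and $d_0$ be $(3\xi,\xi)$ under $x^+$ and $(\xi,3\xi)$ under $x^-$. In both cases the entry pool has throughput $1/(4\xi-3\xi^2)\le R$. Therefore $\pi^+=3/(4-3\xi)$ and $\pi^-=1/(4-3\xi)$. By Eq. (4), the relaxed point meets the requirements. □

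## Sharpness for the P⁺-formulation

A lower bound for qualities needs a different construction. If the quality of a pool is known in advance, a breakpoint at that value prevents any separation at that quality. We therefore use interchangeable pools, so that the relaxed solution can assign their roles after the breakpoints are fixed. The network must still force every exact flow to mix. Transfers between $W$ and $W+1$ equal streams have this property.

For a list $u$ of $\nu$ numbers, let $u^*$ be the nondecreasing step function that takes these values on $\nu$ equal cells of $[0,1]$. Define

$$
M(u)=\int_0^1\Big(y-\frac12\Big)u^*(y)\,dy=\frac1{4\nu^2}\sum_{i,j}|u_i-u_j|. \tag{5}
$$

Consider the partitions of $[0,1]$ into $W$ and into $W+1$ equal cells. We call the cells of their common refinement *lanes*. Cell $i$ of the first partition overlaps only cells $i$ and $i+1$ of the second. The two lanes have lengths $(W+1-i)/(W(W+1))$ and $i/(W(W+1))$.

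**Lemma 2.** *Suppose $W$ equal streams with qualities $u$ are divided and exactly blended into $W+1$ equal streams with qualities $u'$. Then $M(u')\le\rho M(u)$, where $\rho=1-(W+1)^{-2}$. The same bound holds for a transfer from $W+1$ streams to $W$.*

*Proof.* Sort both lists and scale the total flow to 1. Let

$$
\alpha_i=\frac{2i-W-1}{2W},\qquad \beta_j=\frac{2j-W-2}{2(W+1)}
$$

be the cell midpoints minus $1/2$. If $G_{ij}$ is the transfer plan, then $M(u')=\sum_{i,j}G_{ij}u_i\beta_j$. Uncrossing two crossing transfers cannot decrease this sum. It is therefore largest when $G_{ij}$ is the length of the overlap of cells $i$ and $j$.

For that plan, the mean of $\beta_j$ over cell $i$ is $\beta_i+i/(W+1)^2=\rho\alpha_i$, which proves the first claim. In the reverse direction, the mean of $\alpha_i$ over cell $j$ is $\alpha_j-(j-1)/W^2=(1-W^{-2})\beta_j$, and $1-W^{-2}\le\rho$. □

**Proposition 4.** *There is an absolute constant $\kappa>0$ such that, for all $m\ge88$ and $N\ge1$, there are instances with at most $m$ pools as follows.*

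*(a) An acyclic instance on which every $N$-piece relaxation of (P) or (P⁺) has error at least $\kappa\min\{1,m^{1/3}/N\}$.*

*(b) An instance with recycles on which every such relaxation has error at least $\kappa\min\{1,m/N\}$.*

*Proof.* It suffices to treat (P⁺), whose relaxation is the smaller one. Both instances consist of a common frame and a core.

*The frame.* For an integer $W\ge2$, put $K=1+\lceil38N/W\rceil$ and $\lambda=1/K$. Then $\lambda\ge\min\{1,W/N\}/40$. The frame has the following parts.

- Sources $s_0,s_1$ have qualities $0,1$, and each supplies exactly $1-\lambda/2$.
- Pools $g,g'$ are fed by both sources, and each has throughput $1-\lambda$.
- For $i=0,1$, pool $a_i$ receives $(1-\lambda)/2$ from $g$ and $\lambda/2$ from $s_i$. It sends its flow of $1/2$ to the core.
- For $i=0,1$, product $d_i$ receives $(1-\lambda)/2$ from $g'$ and a total of $1/2$ from the core.

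All pool throughputs are fixed. Arcs whose flows are not prescribed have lower bound 0 and an upper bound exceeding every throughput.

If $g$ has quality $t$, then $g'$ has quality $1-t$. The pools $a_0,a_1$ have qualities $z$ and $z+\lambda$, where $z=(1-\lambda)t$ can be any value in $[0,1-\lambda]$. We normalize a core quality $q$ as $u=(q-z)/\lambda-1/2$. Let $Z$ be the sum of flow times normalized quality over the arcs from the core to $d_1$. Then

$$
f_{d_1}=\frac{1-\lambda-z}2+\frac{z+\lambda/2}2+\lambda Z=\frac{F_{d_1}}2+\lambda Z .
$$

We can thus choose the lower specification at $d_1$ to express $Z\ge1/16$. For each core we show that the relaxation attains this value, while every operating point has $Z\le1/32$. Since $T\le2$, the error is then at least $\lambda/64$.

Our relaxed points blend exactly in the frame. In the core we use the following observation: a balanced pool satisfies all P⁺ envelopes if its outlet qualities $q_j$ lie in one piece. Indeed, with $p_b=f_b/F_b$, the variables in its envelopes are a convex combination of exact points, with weights $F_{bj}/F_b$. In the $j$-th exact point, the whole throughput leaves by outlet $j$ with quality $q_j$.

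*(a) The acyclic core.* Take $W=\lfloor(m/11)^{1/3}\rfloor$ and $L=3(W+1)^2+1\le7W^2$. The core has $L$ layers, containing alternately $W$ and $W+1$ pools. The pools in a layer have equal throughputs that sum to 1. All arcs are present from $a_0,a_1$ to the first layer, from each layer to the next, and from the last layer to the products. The instance has at most $L(W+1)+4\le11W^3$ pools.

At an operating point, the normalized qualities in each layer have mean zero. In the first layer they lie in $[-1/2,1/2]$, so $M\le1/8$. By Lemma 2, the last layer has $M\le\rho^{L-1}/8\le e^{-3}/8$. In that layer, $Z$ is at most the mean positive part of $u$, which is half the mean of $|u|$. By Eq. (5) and Jensen's inequality, the mean of $|u|$ is at most $4M$. Hence $Z\le e^{-3}/4<1/32$.

Now fix any breakpoints. For a window $(z,z+\lambda)$, count the breakpoints of each pool in the window, average these counts within each layer, and sum over the layers. The $K$ windows with $z=0,\lambda,\dots,1-\lambda$ are disjoint. We choose one for which the sum is at most

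$$
\frac{LN}K\le\frac{7W^3}{38}\le\frac{3W^3}{16}. \tag{6}
$$

Identify the unit flow through the core with $[0,1]$. We process the layers in order and assign the pools of each layer to the cells of the corresponding partition. Each lane is then an arc between consecutive layers, with flow equal to its length. We maintain a nondecreasing normalized quality profile $u(y)$ that is constant on lanes. Initially it equals $-1/2$ on the lower half of $[0,1]$ and $1/2$ on the upper half. The point $1/2$ is a lane endpoint, because one of $W,W+1$ is even.

Call a pool *blocked* in a cell if the cell has two lanes and the pool has a breakpoint strictly between their unnormalized qualities. Since the profile is monotone, each breakpoint blocks its pool in at most one cell, and only if it lies in the window. Under a uniformly random assignment, the expected number of blocked pools is therefore at most the layer's average count. Choose an assignment that does at least as well. By Eq. (6), at most $3W^3/16$ pools are blocked in the whole core.

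A blocked pool blends exactly, which averages $u$ on its cell. Every other pool passes its lanes through with their qualities unchanged, as the observation above permits. The profile remains nondecreasing and has mean zero.

Initially, $\int(y-\frac12)u\,dy=1/8$ and $\int u^2dy=1/4$. Suppose an averaging on a cell $J$ reduces the second integral by $\zeta$. With bars denoting means over $J$, it reduces the first by

$$
\int_J(y-\bar y)(u-\bar u)\,dy\le\Big(\frac{|J|^3\zeta}{12}\Big)^{1/2}\le\Big(\frac{\zeta}{12W^3}\Big)^{1/2}.
$$

The values $\zeta$ sum to at most $1/4$. By the Cauchy–Schwarz inequality, the total reduction of the first integral is at most

$$
\Big(\frac{3W^3}{16}\cdot\frac1{48W^3}\Big)^{1/2}=\frac1{16}.
$$

Finally, send the upper half of the profile to $d_1$ and the lower half to $d_0$. If two lanes share an outlet, their average quality remains in the same piece. The function $\Psi(y)=\int_y^1u$ is concave, so

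$$
Z=\Psi(1/2)\ge\int_0^1\Psi(y)\,dy=\int_0^1\Big(y-\frac12\Big)u(y)\,dy\ge\frac1{16}.
$$

*(b) The core with recycles.* Take $W=\lfloor(m-5)/2\rfloor$ and $R=4(W+1)^5/\lambda$. The core has a first group of $W+1$ pools and a second group of $W$ pools, with all arcs between the groups in both directions. Two pools $b_0,b_1$ in the first group also have arcs $a_i\to b_i\to d_i$. Throughputs are $R/W$ in the second group and $R/(W+1)$ in the first, with an additional $1/2$ at $b_0$ and $b_1$. The instance has $2W+5$ pools.

At an operating point, let $u$ list the normalized qualities of the first group, and let $\tilde u$ list those of its blended recycle inflows. Applying Lemma 2 twice gives $M(\tilde u)\le\rho^2M(u)\le\rho M(u)$. All unnormalized qualities lie in $[0,1]$, so the entries of $u$ and $\tilde u$ differ by at most $(W+1)/(2R\lambda)$. By Eq. (5),

$$
M(u)\le\rho M(u)+\frac{W+1}{4R\lambda},\qquad\text{and hence}\qquad M(u)\le\frac{(W+1)^3}{4R\lambda}.
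$$

The overall core balance gives $u_{b_1}=-u_{b_0}=2Z$. Eq. (5) then implies $M(u)\ge2|Z|/(W+1)^2$. Thus $Z\le1/32$.

Now fix any breakpoints. Choose a window $(z,z+\lambda)$ containing at most $WN/K\le W^2/38$ breakpoints of the second group, counted separately for each pool. Set $q_0=z$. For $i=1,\dots,W$, select an unused pool of that group whose first breakpoint above $q_{i-1}$ is largest. Let $q_i$ be the smaller of that breakpoint and $z+\lambda$. Once $z+\lambda$ is reached, select the remaining pools arbitrarily and keep $q_i$ constant. By construction, $[q_{i-1},q_i]$ lies in a piece of the $i$-th selected pool.

Suppose $q_W<z+\lambda$. Then at step $i$, each of the $W-i+1$ unused pools had a breakpoint in $(q_{i-1},q_i]$. The window would contain at least $W(W+1)/2$ breakpoints, a contradiction. Hence $q_W=z+\lambda$.

Assign the selected pools, in order, to the $W$ equal cells. Assign the first group to the $W+1$ equal cells, with $b_0$ first and $b_1$ last, and give these pools the qualities $q_0,\dots,q_W$. For each lane, send $R$ times its length in each direction between its two pools. Give both streams the quality of the pool in the first group.

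All balances and throughputs are satisfied. The first group blends exactly, and the $i$-th selected pool has outlet qualities $q_{i-1}$ and $q_i$, which lie in one piece. This relaxed point has $Z=1/4$, which completes the proof. □

Propositions 1–4, together with the trivial upper bound of 1, establish every entry of Table 1.

## Concluding Remarks

We have determined how piecewise McCormick errors accumulate in the GPP. On acyclic networks, error $\varepsilon$ is guaranteed by $\lceil m^{1/3}/(2\varepsilon)\rceil$ equal pieces per quality variable (Proposition 1), or by $\lceil18n^{1/3}/\varepsilon\rceil$ cubic pieces per split fraction (Proposition 2). For small $\varepsilon$, both counts have the best possible order (Propositions 3 and 4).

When each pool has at most two outlets, $m$ and $n$ are comparable. The two guarantees then have the same order, and the number of partitioned variables in the SF-formulation does not grow with the number of components. Uniform split-fraction breakpoints lose this parity. With recycles, only quality partitions have a vanishing error bound that is independent of the capacities.

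These are worst-case results, and the constants have not been optimized. The lower bounds concern a fixed partition of qualities or of split fractions. They do not cover additional branching on flows or bound tightening, and they do not predict solution times. The examples prescribe some flows, and those with cycles use large recycle rates. Proposition 4 also uses pools with many outlets. We have not determined whether its bounds for instance-adapted breakpoints hold when degrees are bounded.

## Literature Cited

[1] C. Audet, J. Brimberg, P. Hansen, S. Le Digabel, N. Mladenović, Pooling problem: Alternate formulations and solution methods, Management Science 50 (2004) 761–776.

[2] C. A. Haverly, Studies of the behavior of recursion for the pooling problem, ACM SIGMAP Bulletin 25 (1978) 19–28.

[3] I. Quesada, I. E. Grossmann, Global optimization of bilinear process networks with multicomponent flows, Computers & Chemical Engineering 19 (1995) 1219–1242.

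[4] X. Cheng, X. Li, On the P-formulation and the split-fraction-formulation for the generalized pooling problem, manuscript, Queen's University.

[5] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Mathematical Programming 10 (1976) 147–175.

[6] D. S. Wicaksono, I. A. Karimi, Piecewise MILP under- and overestimators for global optimization of bilinear programs, AIChE Journal 54 (2008) 991–1008.

[7] C. E. Gounaris, R. Misener, C. A. Floudas, Computational comparison of piecewise-linear relaxations for pooling problems, Industrial & Engineering Chemistry Research 48 (2009) 5742–5766.

[8] M. M. F. Hasan, I. A. Karimi, Piecewise linear relaxation of bilinear programs using bivariate partitioning, AIChE Journal 56 (2010) 1880–1893.

[9] B. Beach, R. Burlacu, A. Bärmann, L. Hager, R. Hildebrand, Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming, Parts I and II, Computational Optimization and Applications 87 (2024).

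[10] P. M. Castro, New MINLP formulation for the multiperiod pooling problem, AIChE Journal 61 (2015) 3728–3738.

[11] S. S. Dey, A. Gupte, Analysis of MILP techniques for the pooling problem, Operations Research 63 (2015) 412–427.

[12] M. Paterson, U. Zwick, Overhang, American Mathematical Monthly 116 (2009) 19–44.

[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick, Maximum overhang, American Mathematical Monthly 116 (2009) 763–787; arXiv:0707.0093.

[14] M. Braverman, S. Garg, O. Zamir, Tight space complexity of the coin problem, Proceedings of FOCS 2021; ECCC Report TR21-083.
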